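# The cost of a wide neighborhood in interior-point methods for self-scaled conic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the iteration complexity of the Rangarajan–Todd interior-point method depends on the width $\theta$ of its gradient neighborhood. For every large $\theta$ and every accuracy $\epsilon^*\le 1/2$, we construct a second-order cone program and a strictly feasible starting point from which the longest-step version needs $\Omega(\theta\ln(1/\epsilon^*))$ iterations. The cones have large dimension, but the barrier parameter is only $\nu=O(\ln\theta)$. The bound also holds for the minus infinity neighborhood, and for the usual centered infeasible start when $\epsilon^*\le\nu^{-4}$. For the gradient neighborhood with $\theta\ge1$, we prove upper bounds of $O((\nu+\theta)\ln(1/\epsilon^*))$ from feasible starts and $O(\nu^2\theta\ln(1/\epsilon^*))$ from sufficiently large centered infeasible starts.

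## 1 Introduction

Long-step interior-point methods move along a Newton direction as far as a neighborhood of the central path allows. Infeasible methods of this kind were analyzed for linear programming by Kojima, Megiddo and Mizuno [8] and by Zhang [17]. Rangarajan and Todd [13] extended them to self-scaled cones. Their polynomial algorithm keeps the gradient proximity measure of Nesterov and Todd [11] below a threshold $\theta$, and takes $O(\nu^{2.5}\ln(1/\epsilon^*))$ iterations for fixed $\theta$. Later, Rangarajan [12] treated the minus infinity neighborhood over symmetric cones.

The conclusion of [13] observes that a larger $\theta$ brings the algorithm closer to practical schemes but worsens its complexity estimate, and suggests that another analysis might do better. Feasible methods show the same effect: the standard argument for the minus infinity neighborhood guarantees steps only of order $1/(\nu\theta)$ (see [14, 16]). One might hope that such short steps are rare, so that the true dependence on $\theta$ is, say, logarithmic.

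In this article we show that the dependence is linear. With a fixed centering parameter and the longest common primal and dual step, $\Omega(\theta\ln(1/\epsilon^*))$ iterations can be needed in either neighborhood, even though $\nu=O(\ln\theta)$. Hence no estimate $\mathrm{poly}(\nu)\,\theta^{1-c}\ln(1/\epsilon^*)$ with $c>0$ holds for all self-scaled programs. For the gradient neighborhood and feasible starts, we match the lower bound up to a constant factor whenever $C\ln\theta\le\nu\le\theta$.

Earlier lower bounds concern the size of the problem. Todd and Ye [15] proved an $\Omega(n^{1/3})$ bound for long-step methods. The examples in [1, 2, 4] have winding central paths, and Gu and Roos [6] refuted a conjectured estimate for an infeasible method. We are not aware of a published lower bound that grows with the width of either neighborhood.

We prescribe the iterates first and fit a problem to them afterwards, as Mascarenhas [9] did for the BFGS method. The use of fresh orthogonal directions is familiar from oracle lower bounds [10], and the reduction to conditions on scalar products from performance estimation [5]. The main challenge here is that centering makes small complementarity products grow, which lengthens the steps. We repeatedly transfer this growth to larger products, arranged in $O(\ln\theta)$ scales like the digits of a counter.

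Section 2 reduces the construction to scalar recurrences. Section 3 solves them over a bounded number of steps, and Section 4 joins the pieces to obtain the lower bound. Section 5 gives the upper bounds, and Section 6 contains some remarks.

## 2 Preliminaries

In this section, we recall the algorithm and give a criterion for a sequence to consist of damped Newton steps. Consider

$$(P)\quad\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad (D)\quad\max\{\langle b,y\rangle: A^*y+s=c,\ s\in K^*\},$$

where $A$ is surjective and $K$ has a $\nu$-self-scaled barrier $F$ with dual barrier $F_*$. Fix $0<\beta<\beta_2<1$; all constants may depend on these two numbers. Let $\mu=\langle s,x\rangle/\nu$, and let $w$ satisfy $F''(w)x=s$. The search direction is the unique solution of

$$A\Delta x=b-Ax,\quad A^*\Delta y+\Delta s=c-A^*y-s,\quad F''(w)\Delta x+\Delta s=-\beta\mu F'(x)-s.\tag{2.1}$$

By [7], $F$ is, up to a constant, a sum of log-determinant barriers of Jordan algebras with weights at least one. Scale $x$ and $s$ to a common point $V$. Let $v_i$ be the eigenvalues of $V^2/\mu$ and $c_i$ their weights. The proximity measures in [13] are

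$$\gamma_G=\mu\langle F'(x),F_*'(s)\rangle-\nu=\sum_i c_i/v_i-\nu,\qquad \gamma_\infty=\max_i 1/v_i-1 .$$

The neighborhoods $\mathcal N_G(\theta)$ and $\mathcal N_\infty(\theta)$ are given by $\gamma_G\le\theta$ and $\gamma_\infty\le\theta$. Let $\mathcal N$ be one of them.

**Longest-step algorithm :**

1. Start at a point of $\mathcal N$ with $\mu=\mu_{\rm in}$, and set $\phi=1$.
2. Solve (2.1), and let $\mu(\alpha)$ denote the value of $\mu$ after a step of length $\alpha$.
3. Find the largest $\bar\alpha\le1$ such that every step $\alpha\in[0,\bar\alpha]$ stays in $\mathcal N$ and satisfies
$$\phi(1-\alpha)\mu_{\rm in}\le\mu(\alpha)\le(1-(1-\beta_2)\alpha)\mu.\tag{2.2}$$
4. Take the step $\bar\alpha$ and multiply $\phi$ by $1-\bar\alpha$. Stop if $\mu<\epsilon^*\mu_{\rm in}$, and otherwise return to Step 2.

For $\mathcal N_G$ this is Algorithm 2 of [13], with both step lengths equal to $\bar\alpha$. Along feasible iterates, $\mu(\alpha)=(1-(1-\beta)\alpha)\mu$ and (2.2) holds automatically.

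A *standard start* is one as in (4.60) and (4.62) of [13]. It has the form $(\rho e,-\rho F'(e))$ with $e\in\operatorname{int}K$. The number $\rho$ exceeds the local norms at $e$ of the least-norm solutions of the linear equations. Also, some optimal pair is dominated in the cone order by $\Psi$ times the start, where $\Psi$ is a constant.

We use Lorentz cones $\{(x_0,\bar x):x_0\ge\|\bar x\|\}$, with scalar product $2s^Tx$ and barrier $-\ln(x_0^2-\|\bar x\|^2)$. This barrier has parameter 2 in every dimension. For a unit vector $f$, identify a pair $(x^+,x^-)$ with the point $\frac12(x^++x^-,(x^+-x^-)f)$. On this plane the barrier is $-\ln x^+-\ln x^-$, and by symmetry its gradient and Hessian preserve the plane. So if $x,s,\Delta x,\Delta s$ lie in one such plane, the last equation of (2.1) reads $s^\pm\Delta x^\pm+x^\pm\Delta s^\pm=\beta\mu-x^\pm s^\pm$.

Given step lengths $\alpha_k\in(0,1)$, put

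$$a_k=\beta\alpha_k,\qquad\lambda_k=1-(1-\beta)\alpha_k,\qquad\mu_0=1,\qquad\mu_{k+1}=\lambda_k\mu_k.$$

We measure $x$ in units of $\mu_k$ and use primes for time $k+1$. A damped Newton step in one coordinate is then

$$\lambda_k sx'+xs'=(2-\alpha_k)xs+a_k.\tag{2.3}$$

We may prescribe either $s'$ or $x'$ and obtain the other from

$$x'=\frac{x((2-\alpha_k)s-s')+a_k}{\lambda_ks},\qquad s'=\frac{s((2-\alpha_k)x-\lambda_kx')+a_k}{x}.\tag{2.4}$$

An *episode* consists of two positive solutions $(x^\pm_k,s^\pm_k)$ of (2.3) on a time interval, with $s^\pm_k=1\pm u_k$, such that $u=0$ and $x^+=x^-$ at both ends. Its *products* are $x_k^\pm s_k^\pm$, and its *level* is $m_k=(x_k^++x_k^-)/2$. With $\xi_k=(x^+_k-x^-_k)/2$, its *matrix* is

$$\Gamma(k,l)=\mu_k\xi_ku_l+\mu_l\xi_lu_k,$$

extended by zero outside the interval. Averaging (2.3) over the two coordinates gives

$$\mu_{k+1}(m_{k+1}-1)=(1-\alpha_k)\mu_k(m_k-1)+(1-\alpha_k/2)\Gamma(k,k)-\Gamma(k,k+1).\tag{2.5}$$

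An episode is *idle* if $u\equiv0$. Then $\Gamma=0$, and the level moves monotonically toward 1. A *track* is a concatenation of episodes with matching levels.

**Lemma 2.1** *Suppose $n$ tracks cover the times $k_0,\dots,k_1$, their levels at $k_0$ sum to $n$, and the matrices of all their episodes sum to zero on $[k_0,k_1]^2$. Then some program over $2n$ Lorentz cones has strictly feasible pairs $(x_k,s_k)$, $k_0\le k\le k_1$, with $\langle s_k,x_k\rangle=\nu\mu_k$, each leading to the next by a step $\alpha_k$ along (2.1). The numbers $v_i$ at time $k$ are the products of the tracks, each taken twice.*

**Proof :** Assign orthonormal vectors $f$ to the episodes of a track, and give the track two cones. During an episode, its components of $(x_k,s_k)$ are

$$\big(\mu_k(m_k,\xi_kf),\ (1,u_kf)\big)\ \text{ in the first cone},\qquad \big((1,u_kf),\ \mu_k(m_k,\xi_kf)\big)\ \text{ in the second}.$$

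These definitions agree where episodes meet. Let $(x^*,s^*)$ be $(0,(1,0))$ in each first cone and $((1,0),0)$ in each second cone. Then

$$\langle s_l-s^*,x_k-x^*\rangle=2\sum\Gamma(k,l)=0.$$

Choose a surjective $A$ whose kernel is spanned by the vectors $x_k-x^*$, and put $b=Ax^*$ and $c=s^*$. All our pairs are feasible, and $(x^*,s^*)$ is optimal.

By (2.5) the levels always sum to $n$, so $\langle s_k,x_k\rangle=4n\mu_k=\nu\mu_k$. Consecutive points lie in a common plane in each cone, so (2.3) gives (2.1). $\square$

## 3 Prescribing a bounded number of steps

We now construct episodes whose matrices can cancel. Time starts at 0 in this section. We are given a *scale* $W>0$ and a nominal step $\alpha>0$, and we set

$$a=\beta\alpha,\qquad\delta=\alpha^2/(A_0^2W),$$

where $A_0\ge1$ is a constant chosen below. The data are *$\eta$-regular* if

$$\alpha\le\eta,\qquad\alpha\le\eta W,\qquad|\alpha_k/\alpha-1|\le\eta\ \text{ for the steps under consideration}.$$

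Unless stated otherwise, $o(1)$ refers to $\eta\to0$, uniformly in the data. Note that $\delta=o(a)$. Also, by (2.4), a step with $s'\le\frac74s$ has $x'\ge a_k/s>0$.

### Raising a level

Fix integers $p,q\ge1$ and a constant positive multiple $U$ of $W$. Let $U'=5U/9$ and $S\in[1,2)$. A *climb* moves a coordinate with $s\in[1/2,2]$ and $0<x=o(W)$ as follows.

1. Set $s'=pa/U'$. Then $a/3\le x'=o(W)$.
2. Set $s'=(2-\alpha_k)s$. Then $x'=a_k/(\lambda_ks)=(1+o(1))U'/p$, independently of $x$. The product is $(2+o(1))a$.
3. Set $x'=2U'/p,\dots,U'$ in $p-1$ steps, and hold $x=U'$ for $q$ more steps.
4. Choose the larger $x'$ for which the new product equals $\delta$.
5. Set $x'=\zeta a$, where $0<\zeta<1/S$.
6. Set $s'=S$.

To check Stages 3 and 4, note that a step with $x'/x=r$ changes the product $v$ to

$$v'=r\big((2-\alpha_k-\lambda_kr)v+a_k\big).$$

In Stage 3 we have $r\le2+o(1)$, so each $v/a$ has a positive limit. This limit increases by 1 in each holding step. Hence the ratio in Stage 4 tends to a number $r\in(2,2+1/q]$.

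Stage 5 gives $s'=(1+o(1))a/(rU')$. Stage 6 then gives $x'=rU'(1-\zeta S)+o(W)$, uniformly in $\zeta$. Now $rU'>10U/9$. By the intermediate value theorem, we can therefore make the final $x'$ equal to any target $(1+o(1))U$, even one depending continuously on $\zeta$. The resulting $\zeta$ is at least $1/25$.

We have $s=o(1)$ after each step of Stages 1–5. Every product created, except the one equal to $\delta$, is at least $c\alpha^2/W$, with $c>0$ independent of $A_0$.

A *charge* of type $(p,q_1,q_2)$ and fixed amplitude $\kappa>0$ starts from a level $m\le\eta W$. It first sets $s^+=3/4$. The plus coordinate then climbs with parameters $(p,q_1)$ and target $U=\kappa W$. Its Stage 6 is also Stage 1 of a climb of the minus coordinate, so that $S=2-o(1)$.

The second climb has parameters $(p,q_2)$, $U=\frac32\kappa W$ and $S=1$. During it, $x^+$ stays at $(1+o(1))\kappa W$ until the last step. That step takes $s^+$ from $2-o(1)$ to 1 and multiplies $x^+$ by $\frac32+o(1)$. We use this final $x^+$ as the target of the second climb.

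A coordinate that is not climbing always has $s'\le\frac74s$, and its new product is at least a constant times $a$. Thus a charge is an episode, and it ends at level $(\frac32+o(1))\kappa W$.

The sequences $2\xi/(\kappa W)$ and $u$ have limits $X$ and $Y$ depending only on the type. For $z=e^{i\omega}$, write $\hat X(z)=\sum_kX_kz^k$. The climbs end at times $t_1=p+q_1+5$ and $t_2=t_1+p+q_2+3$. Reading off the increments, we get

$$\begin{aligned}(1-z)\hat Y&=-\tfrac14z-\tfrac34z^2+2z^{t_1}-z^{t_2},\\ (1-z)\hat X&=z^{t_1}\varphi_{r_1}(\bar z)+z^{t_2}\big(\tfrac12-\tfrac32\varphi_{r_2}(\bar z)\big)+\psi(z).\end{aligned}\tag{3.1}$$

Here $\varphi_r(z)=1-\frac59rz+\frac59(r-1)z^2$ and $2<r_i\le2+1/q_i$. The term $\psi$ comes from the two linear ramps, and $|\psi|\le3\min\{1,1/(p|1-z|)\}$.

Define the *symbol* of a finitely supported symmetric matrix $Z$ to be $\sum_{k,l}Z(k,l)\cos(k-l)\omega$. The matrix of a charge, divided by $\kappa W$, tends to $\frac12(XY^T+YX^T)$. This limit has symbol $h=\operatorname{Re}(\hat X\overline{\hat Y})$.

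**Lemma 3.1** *Some finite convex combination $H=\sum_i\kappa_ih_i$ of these symbols is positive on the whole unit circle.*

**Proof :** By the Hahn–Banach theorem, it suffices to find, for each probability measure $\pi$ on the circle, a type with $\int h\,d\pi>0$.

Suppose first that $\int|1-z|^{-2}d\pi=\infty$; this includes the case of an atom at 1. Fix $p$ and $q_1$. Let $G=\sum z^k$, summed over the $q_2$ holding times of the second climb. At those times $X=1/6$ and $Y=1$. Hence $\hat X=G/6+O(1)$ and $\hat Y=G+O(1)$, uniformly in $q_2$, and so $h\ge|G|^2/12-O(1)$. The Cesàro means of $|G|^2$ over $q_2$ tend to $2/|1-z|^2$. By Fatou's lemma, some $q_2$ gives a positive integral.

Otherwise $|1-z|^{-2}\pi$ is a nonzero finite measure with no atom at 1. By (3.1), $|1-z|^2h$ is bounded uniformly over all types. Average it over $1\le q_1,q_2\le Q$ and let $Q\to\infty$. For $z\ne1$, the factors $z^{t_1}$, $z^{t_2}$ and $z^{t_2-t_1}$ average to zero. The part not involving $\psi$ therefore tends to

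$$\tfrac72\operatorname{Re}\varphi_2(z)-\tfrac12=\tfrac1{12}+\tfrac{35}9\big(\cos\omega-\tfrac12\big)^2>0.$$

The remaining part is at most $12\min\{1,1/(p|1-z|)\}$ in absolute value. Dominated convergence gives the claim when $p$ is large. $\square$

Fix these types and their amplitudes $\kappa_i>0$. Let $Z_c=\frac12\sum_i\kappa_i(X_iY_i^T+Y_iX_i^T)$, which has symbol $H$.

### Reaching the boundary of the neighborhood

A *brake* is a charge of type $(1,1,1)$ whose first step is replaced by three steps:

$$s^+_1=\sigma,\qquad x^+_2=a/2,\qquad s_3^+=3/4.$$

Here $\sigma\in(\sigma_0,1/8]$, where $\sigma_0=\max\{0,\alpha_0-a_0/m\}$. We have $\lambda_0x_1^-=m(\sigma-\alpha_0)+a_0>0$. One product at time 1 tends to zero as $\sigma\downarrow\sigma_0$, and both are at least $a/9$ when $\sigma=1/8$.

By (2.4), $a_0\le x_1^+=O(m+a)$ and $a_1/x_1^+\le s_2^+\le\frac54+o(1)$. It follows that $a/3\le x_3^+=O(m+a)$. The minus coordinate has $s'\le\frac74s$ in the second and third steps. So the charge can continue as before, and its bound on the products holds from time 2 on, uniformly in $\sigma$.

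Stage 2 of each climb erases that coordinate's dependence on $\sigma$. We can therefore use the same values of $\zeta$ for all $\sigma$, which makes the brake continuous in $\sigma$. The entries of its matrix are at most $(C\kappa+o(1))W$ in absolute value, with $C$ an absolute constant.

### Lowering a level

For $b\in\mathbb R^{L-1}$, put $b_0=b_L=0$ and

$$\mathcal Q(b)=\sum_kb_k(b_{k+1}-b_k)^2.$$

Call $b$ *balanced* if $\mathcal Q(b)=0$ and $\nabla\mathcal Q(b)\ne0$.

**Lemma 3.2** *Fix a balanced $b$, and let $\eta\le1/2$. If $\tau>0$ and $(\alpha+\alpha/m)/\tau^3$ are small, there is an episode on $[0,L]$ starting from level $m$, continuous in $\tau$, with matrix $-2m\tau^2(bb^T+o(1))$. Its products are $(1+o(1))m$, and its final level is*

$$m\Big(1-(1+o(1))\,\tau^2\sum_k(b_{k+1}-b_k)^2\Big).$$

*Here $o(1)$ refers to the two small quantities.*

We call this episode a *drain*.

**Proof :** Prescribe a small $u$. By (2.4), $x_L^\pm/m=\Phi(\pm u)+O(\alpha+\alpha/m)$ in the $C^1$ sense, where

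$$\Phi(u)=\prod_{k<L}\frac{1+2u_k-u_{k+1}}{1+u_k},\qquad\ln\Phi(u)=-\sum_k(u_{k+1}-u_k)^2+2\mathcal Q(u)+O(\|u\|^4).$$

Take $u=\tau(b+t\nabla\mathcal Q(b))$. As a function of $t$, the quantity $(x_L^+-x_L^-)/(m\tau^3)$ tends in $C^1$ to $4\mathcal Q(b+t\nabla\mathcal Q(b))$. This limit has a simple zero at $t=0$. So there is a unique nearby zero $t=o(1)$, and it is continuous in $\tau$. The estimates follow from the expansion above and from $x_k^\pm/m=1\mp u_k+O(\tau^2)$. $\square$

**Lemma 3.3** *For large $L$ there are balanced vectors $b^1,\dots,b^\ell$ and weights $\omega_i>0$ such that the matrices $b^i(b^i)^T$ span the symmetric matrices of order $L-1$, and $Z_d=\sum_i\omega_ib^i(b^i)^T$ has symbol $H$.*

**Proof :** Let $d=\max\{3,\deg H\}$ and $L>9(d+2)$. Let $\mathcal C$ be the convex cone generated by the functions $|\hat b|^2$ with $b$ balanced.

We first show that $\mathcal C$ contains every positive cosine polynomial of degree at most $d$. By the Fejér–Riesz theorem, such a polynomial is $|\hat g|^2$ for some $g\in\mathbb R^{d+1}$. Form $b$ by concatenating $c_1g,\dots,c_9g$, each preceded by a zero. Then $\mathcal Q(b)=\mathcal Q(g)\sum c_i^3$. If $b_{k+1}$ is the first nonzero entry, then $\partial\mathcal Q/\partial b_k=b_{k+1}^2\neq0$.

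Hence $b$ is balanced when $c$ is a permutation of $(1,\dots,1,-2)$ or of $(1,-1,0,\dots,0)$. For $i\ne j$, the mean of $c_ic_j$ over permutations is $24/72$ in the first case and $-2/72$ in the second. Mixing the two cases in the ratio $1:12$ cancels the cross terms in $|\hat b|^2$ and leaves a positive multiple of $|\hat g|^2$.

Next we show that $H$ is interior to $\mathcal C$ among cosine polynomials of degree at most $L-2$. If not, some nonzero linear functional $\chi$ is nonnegative on $\mathcal C$ and zero at $H$. By the first part, $\chi$ vanishes in degrees up to $d$. Let $j>d$ be least with $\chi(\cos j\omega)\ne0$. Let $r$ be the real root of $r^3+(r-1)^2$, which is simple and nonzero. The two vectors $(1,r,0,\dots,0,\pm1,\pm r)$ of length $j+1$ are balanced. They give $\chi(|\hat b|^2)=\pm2r\chi(\cos j\omega)$, and one of these values is negative, a contradiction.

Finally, $\mathcal Q$ is irreducible, since it restricts to $b_1^3+b_3^3+b_5^3$. The nonsingular real zeros of an irreducible polynomial, when they exist, are Zariski dense in its zero set (see Theorem 4.5.1 in [3]). So no nonzero quadratic form vanishes on all balanced vectors, and finitely many matrices $bb^T$ span. Subtract a small multiple of the sum of their symbols from $H$, and represent the remainder in $\mathcal C$. $\square$

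Fix such an $L$, large enough to contain the charges and the brake. We extend those episodes to time $L$ by idle steps.

The matrix $Z_c-Z_d$ has zero symbol, so each of its diagonals sums to zero. Partial summation along the diagonals gives a symmetric $D$, supported on $[1,L-2]^2$, such that

$$Z_c-Z_d=D_0-D_1,\qquad\text{where } D_t(k,l):=D(k-t,l-t).\tag{3.2}$$

By the spanning property, there are $\varrho>0$ and affine functions $\omega_i(Z)$ such that

$$\sum_i\omega_i(Z)\,b^i(b^i)^T=Z_d+Z,\qquad\omega_i/2\le\omega_i(Z)\le2\omega_i,$$

for all symmetric $Z$ with entries in $[-\varrho,\varrho]$.

Fix the amplitude $\kappa\le1$ of the brake so small that $C\kappa<\varrho/4$. Then fix $A_0$ so that $c\alpha^2/W\ge\delta$ for the brake and all the charges. Let $n_c$ be the number of charges, counting the brake, and put $C_0=2n_c+1$.

**Proposition 3.4** *For each sufficiently large $M$ there are positive constants $c_0<1/5$, $B$, $\eta$ and $N_0$ with the following property. Let the data be $\eta$-regular, with $|W'/W-1|\le\eta$ and $\Theta\ge C_0/\delta$. Suppose we are given $N\ge N_0$ levels in $(0,2W]$ whose sum lies in $[MW,9MW]$, and that $NB\alpha\le W$. Then there are episodes on $[0,L]$ starting from these levels such that:*

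*(a) Their matrices sum to $WD_0-\mu_1W'D_1$.*

*(b) The reciprocals of their products sum to at most $C_0/\delta$ at each time $2,\dots,L$. At time 1 the sum of the reciprocals equals $\Theta$. Alternatively, we can make their maximum at time 1 equal $\Theta$.*

*(c) All final levels lie in $[a/2,\,2(1-c_0)W]$.*

*(d) The episodes include the $n_c$ charges. Any other episode starting from level $m$ ends at a level at most $\max\{(1-c_0)m,\,2B\alpha\}$.*

**Proof :** We choose $M$, $B$, $\eta$ and $N_0$ in this order.

The $n_c$ smallest levels are at most $9MW/(N_0-n_c)\le\eta W$. Start the charges and the brake from them. Leave idle all other levels below $B\alpha$. The remaining levels sum to at least $(M-2)W$. For large $M$, they can be split into $\ell$ classes with sums $E_i\in[MW/(2\ell),9MW]$.

Given $Z$, let each member of class $i$ perform the drain with vector $b^i$ and

$$\tau^2=\omega_i(Z)W/(2E_i).$$

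This value lies between two constant multiples of $1/M$. So Lemma 3.2 applies, with arbitrarily small errors, when $M$ is large, $B$ is large in terms of $M$, and $\eta$ is small. By (3.2), the sum of all the matrices is

$$WD_0-\mu_1W'D_1+W\big(\mathcal R(Z,\sigma)-Z\big),$$

where $\mathcal R$ is continuous, symmetric and supported on $[1,L-1]^2$, with entries in $(-\varrho,\varrho)$.

After time 0, the idle episodes and the drains have products at least $a/2$. Their reciprocals sum to at most $4N/a\le1/\delta$ if $B\ge4/\beta$. This proves the first assertion of (b).

It also shows that the sum or maximum at time 1 is at most $\Theta$ when $\sigma=1/8$. Both exceed $\Theta$, for every $Z$, at some $\sigma_1$ close to $\sigma_0$. Apply the Poincaré–Miranda theorem on the box with $|Z(k,l)|\le\varrho$ and $\sigma_1\le\sigma\le1/8$. It gives a point where $\mathcal R(Z,\sigma)=Z$ and the value at time 1 is $\Theta$. This proves (a) and (b).

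Charges end below $1.6W$, and idle episodes end below $2B\alpha$ if $B\ge4L$. Each drain loses a fraction at least $c_0=c_0(M)>0$ of its level. This proves (c) and (d). $\square$

We call such a family of episodes a *round*.

## 4 A lower bound on iteration complexity

We now arrange overlapping rounds so that their matrices telescope, while the average step length is $O(\delta)$.

Fix a large $M$. Choose an integer $R$ such that

$$4^{1/R}\le1+\eta,\qquad4^{1/R}(1-c_0/2)\le1,\qquad9M(1-c_0)^R\le1.$$

Put $N_1=n_cR$, increase $N_0$ to at least $2MN_1+4M$, and let $n_j=N_0+jN_1$.

Let $\Lambda$ and $C_1$ be large constants and set $\delta=C_1/\theta$. Let $J$ be the largest integer with $4^{-J}n_J/(8M)\ge\Lambda\delta$; we take $\theta$ so large that $J\ge1$. Define

$$S_j=4^{j-J}\frac{n_J}{8M}\quad(0\le j\le J),\qquad\alpha_*=A_0\sqrt{\delta S_0}.$$

Then $J=\Theta(\ln\theta)$, $\Lambda\delta\le S_0<4\Lambda\delta$, and $\delta\le\alpha_*=O(\delta)$.

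Time is divided into *periods* of $L$ steps. The scale $W_k$ is constant in each period, and we set $\alpha_k=A_0\sqrt{\delta W_k}$.

There are $L$ groups of $n_J$ tracks, numbered $0,\dots,L-1$. All tracks are initially idle at level 1. At each time $t\ge0$, the *active* tracks of group $t\bmod L$ begin a round with $W=W_t$, $W'=W_{t+1}$ and $\alpha=\alpha_t$. The other tracks of the group are *frozen*, meaning that they idle. The matrices of this round sum to

$$\mu_tW_tD_t-\mu_{t+1}W_{t+1}D_{t+1}.\tag{4.1}$$

The scales and the active sets are determined by repeating $\mathrm{Visit}(J)$, defined below. A call of $\mathrm{Visit}(j)$ begins at scale $S_j$ with $n_j$ active tracks per group. Each group freezes or releases tracks between its own rounds.

**Visit($j$) :** If $j=0$, spend $R$ periods at scale $S_0$. Otherwise perform the following three times.

1. Spend $R$ periods at scale $S_j$.
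2. In each group, freeze the tracks of highest level, one at a time, until the active levels sum to at most $2MS_j$. Then freeze tracks of lowest level until $N_1$ tracks have been frozen in this step.
3. Spend $R$ periods, dividing the scale by $4^{1/R}$ before each.
4. Perform $\mathrm{Visit}(j-1)$.
5. Spend $R$ periods, multiplying the scale by $4^{1/R}$ before each. Then release the tracks frozen in Step 2.

Let $T_j$ be the sum of the step lengths in $\mathrm{Visit}(j)$. The step length at scale $S_j$ is $2^j\alpha_*$. So $T_j\le3T_{j-1}+9RL\,2^j\alpha_*$, and

$$T_j=O(3^j\alpha_*),\qquad\text{while Visit}(j)\text{ has at least }3^j\text{ steps}.\tag{4.2}$$

Since $\alpha_*/S_0\le A_0/\sqrt\Lambda$, the ratios $n_j3^j\alpha_*/S_j$ are uniformly as small as we wish when $\Lambda$ is large. Also, $3^J\alpha_*$, $\max_k\alpha_k$ and $\max_k\alpha_kW_k$ tend to zero as $\theta\to\infty$.

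**Lemma 4.1** *For large $M$, $\Lambda$ and $\theta$, chosen in this order, the procedure is well defined and every round satisfies the hypotheses of Proposition 3.4, whatever admissible values of $\Theta$ are used.*

**Proof :** Regularity and the inequality $NB\alpha\le W$ follow from the estimates just given. We verify the other conditions by induction on time, within one group.

*Individual levels.* By (c) and the choice of $R$, active levels stay at most twice the current scale. A track frozen at scale $S_j$ has level at most $2(1-c_0)S_j$. It gains $O(3^j\alpha_*)\le c_0S_j$ before its release.

*Freezing.* By (d), the tracks not charged during Step 1 end that step with total level at most

$$(1-c_0)^R\,9MS_j+2NB\alpha\le3S_j.$$

At most $N_1$ tracks are charged in Step 1, so the first part of Step 2 freezes at most $N_1$ tracks. The second part removes a total level of at most $2MS_jN_1/N_0\le S_j$. The active sum exceeds $2MS_j$ beforehand, by (4.4) below. Afterwards it therefore lies in

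$$[(2M-3)S_j,\,2MS_j]=[(8M-12)S_{j-1},\,8MS_{j-1}].\tag{4.3}$$

*Total levels.* We claim the following, with a constant $C'$ depending only on $D$, $L$ and $\beta$. Between rounds, the $n_j$ tracks belonging to a call of $\mathrm{Visit}(j)$ have total level $E$ satisfying

$$|E-8MS_j|\le C'S_j.\tag{4.4}$$

For $j<J$, the claim covers the descent before the call and the ascent after it.

Summing (2.5) over these tracks and over one round, and using (4.1), we get

$$E'-n_j=\vartheta(E-n_j)+(W-W')g+O(\alpha W).$$

Here $g=\sum_k(D(k,k)-D(k,k+1))$ and $\beta\alpha/2\le1-\vartheta\le4L\alpha$. The implied constant depends only on $D$ and $L$.

The difference $W-W'$ vanishes except in group $L-1$, where it telescopes. Let $e=E-n_j$, and in that group add to it $g$ times the net change of scale. Then

$$e'=\vartheta e+O(\alpha S_j).$$

For $j=J$, we start from $e=0$. Hence $|e|=O(S_J/\beta)$ through all repetitions of $\mathrm{Visit}(J)$.

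For $j<J$, we start from (4.3), with $j+1$ in place of $j$. By (4.2), the total change in $e$ is $O(3^j\alpha_*(n_j+MS_j))\le S_j$. This proves (4.4).

When these $n_j$ tracks are exactly the active ones, the scale lies in $[S_j,4S_j]$. So (4.4) gives $MW\le E\le9MW$ once $M\ge C'$. $\square$

Perform the rounds $t=0,\dots,T$. By (4.1), all the matrices sum to $W_0D_0-\mu_{T+1}W_{T+1}D_{T+1}$, which vanishes on $[L,T]^2$.

By (2.5), the total level at time $L$ differs from $Ln_J$ by an amount determined by $W_0D_0$ and the step lengths. This amount is $O(S_J)$, with a constant independent of $M$, so it is at most $n_J/2$. We cancel it by adding $n_J$ idle tracks with a common level in $[1/2,3/2]$. Lemma 2.1 now applies on $[L,T]$, with

$$\nu=4(L+1)n_J=\Theta(\ln\theta).$$

It remains to choose the numbers $\Theta$. When the round starting at time $k-1\ge L-1$ is constructed, all products at time $k$ outside that round are already known. Their reciprocals sum to at most $C''/\delta$, with $C''$ independent of $C_1$. Indeed:

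- The other rounds contribute at most $LC_0/\delta$, by (b).
- By (c), the frozen tracks contribute $O(\sum_jN_1/(2^j\alpha_*))=O(1/\delta)$.
- The added tracks contribute at most $4n_J\le1/\delta$.

So for large $C_1$ there is an admissible $\Theta$ that makes $\gamma_G=\theta$ at time $k$. If we use maxima instead of sums, there is one that makes $\gamma_\infty=\theta$. We make the choice corresponding to $\mathcal N$ for every $k\ge L$, and use any admissible values earlier.

**Lemma 4.2** *For large $\theta$, the longest step at each time $k$ with $L\le k<T$ is $\bar\alpha=\alpha_k$.*

**Proof :** Consider the step $t\alpha_k$, and divide all products by $\mu_k$. Their mean becomes $\bar\mu(t)=1-t+t\lambda_k$. By (2.3), a coordinate with products $v$ and $v'$ at the two ends has product

$$P(t)=(1-t)^2v+t(1-t)\big((2-\alpha_k)v+a_k\big)+t^2\lambda_kv'.\tag{4.5}$$

For $\mathcal N_\infty$, put $d=1/(1+\theta)$. Then

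$$P(t)-d\bar\mu(t)=(1-t)^2(v-d)+t(1-t)\big[(2-\alpha_k)(v-d)+a_k(1-d)\big]+t^2\lambda_k(v'-d).$$

This is nonnegative on $[0,1]$. For a coordinate with $v'=d$, it is negative just beyond $t=1$.

For $\mathcal N_G$, we have $\gamma_G+\nu=\bar\mu G$, where $G=\sum_i1/P_i$. Each $P_i$ is a product of two positive affine functions. So $G$ is convex, and $G\le2(\theta+\nu)=O(1/\delta)$ on $[0,1]$. Moreover,

$$(\ln G)''\ge\sum_i\frac{(-\ln P_i)''}{P_iG},$$

and every term is nonnegative.

A round begins at every time, so some coordinate performs Stage 5 of a climb in step $k$. For this coordinate, (4.5) gives $P\le\alpha_k$. Its $x$ falls by more than half, so $(-\ln P)''\ge1/4$. Hence

$$(\ln G)''\ge c\,\delta/\alpha_k=c\,\alpha_k/(A_0^2W_k)$$

for a constant $c>0$. On the other hand, $(\ln\bar\mu)''\ge-4\alpha_k^2$. Since $\alpha_kW_k\to0$, the function $\ln(\gamma_G+\nu)$ is strictly convex on $[0,1]$. It has equal values at the two ends. So the segment stays in $\mathcal N_G(\theta)$ and leaves it just beyond $t=1$. $\square$

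We can now state the main result.

**Theorem 4.3** *Fix $0<\beta<\beta_2<1$. There are $c,C,\theta_0>0$ such that the following holds for all $\theta\ge\theta_0$, all $0<\epsilon^*\le1/2$, and either $\mathcal N=\mathcal N_G(\theta)$ or $\mathcal N=\mathcal N_\infty(\theta)$. There is a strictly feasible primal-dual pair of second-order cone programs, with $\nu\le C\ln\theta$, on which the longest-step algorithm takes at least*

$$c\,\theta\ln(1/\epsilon^*)$$

*iterations*

*(a) from some strictly feasible point of $\mathcal N$, and*

*(b) if $\epsilon^*\le\nu^{-4}$, from a standard start with $\Psi=1$.*

**Proof :** Choose $T$ so that $\mu_T<\epsilon^*\mu_L$, and start at time $L$. By Lemma 4.2, the algorithm follows our sequence.

By (4.2) and the periodicity of the step lengths, any $k$ consecutive steps have total length at most $O(k\delta)+T_J$. For large $\theta$ we have $T_J\le1/8$, and so

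$$\ln(\mu_L/\mu_{L+k})\le O(k/\theta)+1/4.$$

This proves (a).

For (b), we arrange that one full Newton step lands at time $L$. Put $\mu_{\rm in}=\nu^2\mu_L$. Let $(x,s)$ be an unnormalized coordinate of a first cone at time $L$, in the plane of its episode. The levels sum to $\nu/4$, so $x\le\nu\mu_L/2$ and $4xs\le\mu_{\rm in}$. We can therefore solve

$$\tilde x\tilde s=\mu_{\rm in},\qquad\tilde sx+\tilde xs=(1+\beta)\mu_{\rm in}\tag{4.6}$$

with $\tilde sx\ge\mu_{\rm in}/2$. In particular, $\tilde s\ge\nu$. Exchange the primal and dual roles in the second cones.

The resulting point is $(\rho e,-\rho F'(e))$, with $\rho=\sqrt{\mu_{\rm in}}$ and $e=\tilde x/\rho$. The optimal solutions $x^*$ and $s^*$ of Lemma 2.1 have local norms at $e$ at most $\rho\nu^{-1/2}$. So this is a standard start with $\Psi=1$.

By (4.6), the full Newton step leads to $(x_L,s_L)$. After a step $\alpha$, the products are

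$$(1-\alpha)(1+\beta\alpha)\mu_{\rm in}+\alpha^2xs.$$

Their normalized vector is a convex combination of the vector of ones and the normalized vector at time $L$. Hence the whole segment lies in $\mathcal N$. Condition (2.2) holds because $0<\mu_L\le\beta\mu_{\rm in}$. Thus $\bar\alpha=1$.

After this step, the gap must still be reduced by the factor $\nu^2\epsilon^*\le\sqrt{\epsilon^*}$, and the estimate in (a) applies. $\square$

## 5 Upper bounds

We now show that linear dependence on $\theta$ suffices in the gradient neighborhood. The argument refines Section 4 of [13] by retaining the whole first-order decrease of $\gamma_G$. Put $t^2=(\|\Delta x\|_w^2+\|\Delta s\|_w^{*2})/\mu$.

**Lemma 5.1** *If $\mathcal N=\mathcal N_G(\theta)$ and $\theta\ge1$, then $\bar\alpha=\Omega(1/(t^2+\theta))$.*

**Proof :** Scale so that $\mu=1$, $w$ is the Jordan identity $\mathbf 1$, and $x=s=V$. Let

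$$u=\max_i1/v_i\le\gamma_G+2,\qquad\Sigma_1=\sum_ic_i/v_i=\gamma_G+\nu,\qquad\Sigma_2=\sum_ic_i/v_i^2.$$

Assume $\alpha^2ut^2\le1/4$, so that both steps have local norm at most $1/2$ at $V$. Write

$$(V+\alpha\Delta x)^{-1}=V^{-1}+d_x,\qquad d_x=-\alpha F''(V)\Delta x+\alpha^2R_x.$$

Scale $V$ to $\mathbf 1$ and use the identity $(\mathbf 1+z)^{-1}=\mathbf 1-z+z^2(\mathbf 1+z)^{-1}$. This gives

$$R_x\in K,\qquad\langle R_x,V\rangle\le2u\|\Delta x\|^2,\qquad\|d_x\|\le2\alpha u\|\Delta x\|.$$

The same estimates hold for $s$. Now $uV-V^{-1}\in K$ and $\Delta x+\Delta s=\beta V^{-1}-V$. Therefore

$$\langle x(\alpha)^{-1},s(\alpha)^{-1}\rangle\le\Sigma_1+\alpha(\Sigma_1-\beta\Sigma_2)+4\alpha^2u^2t^2.$$

Also $\mu(\alpha)\le1-(1-\beta)\alpha+\alpha^2t^2/(2\nu)$ and $\Sigma_1\le\nu u$. Taking logarithms, we obtain

$$\ln\frac{\gamma_G(\alpha)+\nu}{\Sigma_1}\le\frac\alpha{\Sigma_1}\Big(5\alpha u^2t^2-\beta(\Sigma_2-\Sigma_1)\Big),$$

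where

$$\Sigma_2-\Sigma_1=\sum_ic_i(1/v_i-1)^2+\gamma_G\ge(u-1)^2+\gamma_G.$$

If $\gamma_G\ge1/2$, the last expression is at least $u^2/3$. Then $\gamma_G(\alpha)\le\gamma_G$ whenever $\alpha t^2\le\beta/15$.

If $\gamma_G<1/2$, then $u\le5/2$. In this case $\gamma_G(\alpha)\le1$ whenever $\alpha\le1$ and $\alpha t^2\le1/128$.

Finally, $|\langle\Delta s,\Delta x\rangle|\le t^2/2$. So (2.2) holds if $\alpha t^2\le2\nu\min\{\beta,\beta_2-\beta\}$. All our requirements are met when $\alpha$ is at most a small constant times $1/(t^2+\theta)$. $\square$

**Theorem 5.2** *Let $\theta\ge1$. On any self-scaled program, the longest-step algorithm in $\mathcal N_G(\theta)$ takes $O((\nu+\theta)\ln(1/\epsilon^*))$ iterations from a strictly feasible point of the neighborhood. It takes $O(\nu^2\theta\ln(1/\epsilon^*))$ iterations from a standard start with fixed $\Psi$. Here $\epsilon^*\le1/2$.*

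**Proof :** At feasible points $\langle\Delta s,\Delta x\rangle=0$, and so $t^2=(1-\beta)^2\nu+\beta^2\gamma_G\le\nu+\theta$.

From a standard start, Proposition 4.2 of [13] and the estimates following (4.62) there give

$$\|\Delta x\|_w^2+\|\Delta s\|_w^{*2}=O((\theta+2)\nu)\,\langle s,x\rangle.$$

That is, $t^2=O(\nu^2\theta)$. In both cases, Lemma 5.1 and (2.2) complete the proof. $\square$

We can increase $\nu$ in Theorem 4.3(a) by appending scalar variables with $x_k=\mu_k$ and $s_k=1$. These change neither proximity measure. This gives the following.

**Corollary 5.3** *Let $\theta\ge\theta_0$ and $\epsilon^*\le1/2$, and let $\nu$ be an integer with $C\ln\theta\le\nu\le\theta$. Over self-scaled programs with parameter $\nu$ and strictly feasible starts in $\mathcal N_G(\theta)$, the worst-case iteration count of the longest-step algorithm is $\Theta(\theta\ln(1/\epsilon^*))$.*

## 6 Conclusion

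The loss from widening the neighborhood belongs to the algorithm, and no sharper analysis can remove it. On the instance and start of Theorem 4.3(b), the algorithm run in $\mathcal N_G(1)$ needs only $O(\ln^2\theta\,\ln(1/\epsilon^*))$ iterations, by Theorem 5.2. Raising the width to $\theta$ thus slows it by a factor exponential in $\nu$.

Our examples use the fact that $\nu$ does not bound the dimension. Their Lorentz cones have dimension $O(\theta\ln(1/\epsilon^*))$. They therefore do not settle the corresponding question for linear or semidefinite programming with the usual barriers, or the dependence on $\theta$ for fixed $\nu$. The constants are large, and we do not claim that the slow sequences survive perturbations of the data.
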